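# A Nonexpansive Mapping Can Destroy the Linear Convergence of the Solodov–Svaiter Method for Variational Inequality Problems in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Solodov–Svaiter–Mann iteration of Wang, Li, and Kou is studied for a strongly monotone Lipschitz operator $f$ whose solution $x^*$ is fixed by the nonexpansive mapping $S$. Convergence is R-linear if $S$ moves points in the direction $f(x^*)$ by at most $o(\|x-x^*\|^2)$. In dimension at least two, if $f(x^*)\ne0$, the feasible set has an inner ball at $x^*$, and the modulus of $f$ exceeds an explicit threshold, then a projection $S$ onto a small ball gives the exact rate $k^{-1/2}$ on an open set of starting points. Among finite-dimensional feasible sets, only affine subspaces and sets of dimension at most one guarantee linear convergence. For one linear complementarity problem with a linear $S$, the rates $\exp(-\Theta(\sqrt k))$ and $\Theta(1/k)$ occur for suitable parameters and starting points. Applying $S$ before the last projection restores R-linear convergence for every such $S$.

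## 1. Introduction

Throughout, $H$ is a real Hilbert space, $\Omega\subset H$ is nonempty, closed, and convex, and $f:\Omega\to H$ is monotone and $L$-Lipschitz continuous. We write $\Omega^*$ for the set of points $x^*\in\Omega$ with

$$\langle f(x^*),x-x^*\rangle\ge0,\qquad \forall x\in\Omega. \tag{1}$$

A nonexpansive mapping $S:\Omega\to\Omega$ with fixed point set $F(S)$ is also given, and $\Gamma:=F(S)\cap\Omega^*$ is assumed nonempty.

To find a point of $\Gamma$, Nadezhkina and Takahashi [3] combined $S$ with the extragradient step of Korpelevich [2]:

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)SP_\Omega\big(x_k-\lambda f(P_\Omega(x_k-\lambda f(x_k)))\big),\qquad 0<\lambda<1/L. \tag{2}$$

The step of Solodov and Svaiter [4] needs no knowledge of $L$. It finds a half-space $H_k\supset\Omega^*$ by a line search and projects onto $\Omega\cap H_k$. Wang, Li, and Kou [1] used this step in the scheme

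$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)SP_{\Omega\cap H_k}(x_k). \tag{3}$$

Their weak convergence theorem rests on an estimate [1, Theorem 8] of the form

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c\|r(x_k)\|^4, \tag{4}$$

where $r$ is the projected residual. Estimates like (4) lead to sublinear rates under error bounds; see Solodov [5] and He [6] for methods without $S$. Zheng [7] considered related methods, including one with $S$, and studied the rate under a local error bound. We know of no lower bound for (3), and of no work that isolates the effect of $S$ on its speed.

Suppose that $f$ is strongly monotone. Then $\Gamma=\{x^*\}$, the requirement $x\in F(S)$ is redundant, and $S$ never increases the distance to $x^*$. *Can applying $S$ nevertheless slow the iteration down?* For (2) it cannot destroy linear convergence, because the extragradient step contracts the distance to $x^*$ [8]. For (3) we show that it can.

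The deciding quantity is the *height* $\langle f(x^*),x-x^*\rangle$. If $S$ raises it by at most $o(\|x-x^*\|^2)$, convergence is R-linear (Theorem 4). A rise of order $\|x-x^*\|^2$ can produce the worst possible rate $k^{-1/2}$ (Theorem 5). This happens for some data on every finite-dimensional feasible set that is not affine and has dimension at least two (Corollary 7). Linear convergence can fail even when all the data are linear or polyhedral (Theorem 8).

The rate $k^{-1/2}$ is familiar from alternating projections between tangent sets [9], where it comes from a lack of linear regularity. Here $\Omega^*\subset F(S)$, so these two sets are trivially linearly regular. General results on products of linearly regular operators [10] do not apply either: our proofs show that the Solodov–Svaiter step need not be linearly regular, even when it converges linearly on its own.

Section 2 collects the tools. Section 3 recalls the two algorithms of [1] and proves the rate results. Section 4 removes the slowdown by reordering the operations.

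## 2. Preliminary and Basic Results

For $x\in\Omega$ and $0<\tau\le1$, put $r(x,\tau):=x-P_\Omega(x-\tau f(x))$ and $r(x):=r(x,1)$. The mapping $f$ is $\mu$-strongly monotone if $\langle f(x)-f(y),x-y\rangle\ge\mu\|x-y\|^2$ on $\Omega$, with $\mu>0$. Convergence is R-linear if the error is $O(q^k)$ for some $q<1$. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line.

The following facts are standard; see [11].

**Lemma 1.** *The projection onto a nonempty closed convex set $D$ is nonexpansive, and for $v\in H$, $w\in D$,*

$$\langle v-P_Dv,w-P_Dv\rangle\le0,\qquad \|P_Dv-w\|^2\le\|v-w\|^2-\|v-P_Dv\|^2. \tag{5}$$

*For $x\in\Omega$ and $0<\tau\le1$,*

$$\tau\|r(x)\|\le\|r(x,\tau)\|\le\|r(x)\|,\qquad \tau\langle f(x),r(x,\tau)\rangle\ge\|r(x,\tau)\|^2. \tag{6}$$

*If $f$ is $\mu$-strongly monotone, then*

$$\mu\|x-x^*\|\le(1+L)\|r(x)\|. \tag{7}$$

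We also use the regularized gap function of Fukushima [12],

$$G(x):=\max_{y\in\Omega}\Big\{\langle f(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\}=\langle f(x),r(x)\rangle-\tfrac12\|r(x)\|^2\ge\tfrac12\|r(x)\|^2. \tag{8}$$

**Lemma 2.** *Let $x,x',z\in\Omega$ with $\|z-x\|\le\|r(x)\|$, and let $d=x'-x$. Then*

$$G(x')\le G(x)+\langle f(z),d\rangle+(2L+1)\|r(x)\|\|d\|+(L+2)^2\|d\|^2. \tag{9}$$

*Proof.* Put $r'=r(x')$. Taking $y=x'-r'$ in the maximum that defines $G(x)$ gives

$$G(x')-G(x)\le\langle f(x')-f(x),r'\rangle-\langle r',d\rangle+\langle f(x),d\rangle+\tfrac12\|d\|^2 .$$

Now use $\|r'\|\le\|r(x)\|+(L+2)\|d\|$ and $\|f(x)-f(z)\|\le L\|r(x)\|$. $\square$

## 3. The Algorithms and Their Rate Analysis

We state the two algorithms of [1] together, without their stopping tests.

**Algorithms A and B.** *Step 0.* Choose $\delta,\gamma\in(0,1)$, $\{\alpha_k\}\subset[a,b]\subset(0,1)$, and $x_0\in\Omega$. For Algorithm B, also choose $\eta_{-1}>0$ and $\theta>1$.

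*Step 1.* Put $\tau_k=1$ in Algorithm A and $\tau_k=\min\{\theta\eta_{k-1},1\}$ in Algorithm B. Let $\eta_k$ be the largest $\eta\in\{\tau_k,\gamma\tau_k,\gamma^2\tau_k,\dots\}$ for which

$$\langle f(x_k-\eta r(x_k,\tau_k)),r(x_k,\tau_k)\rangle\ge\frac{\delta}{\tau_k}\|r(x_k,\tau_k)\|^2. \tag{10}$$

Set $y_k=x_k-r(x_k,\tau_k)$, $z_k=(1-\eta_k)x_k+\eta_ky_k$, and $H_k=\{v\in H:\langle f(z_k),v-z_k\rangle\le0\}$.

*Step 2.* Set $t_k=P_{\Omega\cap H_k}(x_k)$ and $x_{k+1}=\alpha_kx_k+(1-\alpha_k)St_k$, and return to Step 1.

When a single iteration is discussed, we drop the index $k$ and mark the next iterate by the subscript $+$.

**Lemma 3.** *There are $\underline\eta,\sigma\in(0,1]$, depending only on $L$ and the parameters, such that Step 1 gives $\underline\eta\le\eta_k\le\tau_k\le1$, $\|x_k-z_k\|\le\|r(x_k)\|$, $\Gamma\subset H_k$, and*

$$\langle f(z_k),x_k-v\rangle\ge\sigma G(x_k),\qquad\forall v\in H_k. \tag{11}$$

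*For $p\in\Gamma$, Step 2 gives $\|t_k-p\|\le\|x_k-p\|$ and*

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-a(1-b)\big(\|x_k-t_k\|^2+\|x_k-St_k\|^2\big). \tag{12}$$

*Proof.* Write $r_\tau=r(x,\tau)$. By (6), the left side of (10) is at least $(1/\tau-L\eta)\|r_\tau\|^2$. So every $\eta\le(1-\delta)/L$ is accepted. By induction we may take $\underline\eta=\min\{1,\eta_{-1},\gamma(1-\delta)/L\}$, omitting $\eta_{-1}$ for Algorithm A. The bound on $\|x-z\|$ follows from (6), and $\Gamma\subset H_k$ follows from monotonicity.

The point $y_k$ maximizes $\langle f(x),x-y\rangle-\|x-y\|^2/(2\tau)$ over $y\in\Omega$. Comparing it with $x-\tau r(x)\in\Omega$ and using (10), we get

$$\tau G(x)\le\langle f(x),r_\tau\rangle\le\langle f(z),r_\tau\rangle+L\|r_\tau\|^2\le(1+L/\delta)\langle f(z),r_\tau\rangle .$$

For $v\in H_k$ we have $\langle f(z),x-v\rangle\ge\eta\langle f(z),r_\tau\rangle$. This proves (11) with $\sigma=\underline\eta^2\delta/(\delta+L)$.

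The last assertions follow from (5), the inequality $\|St-p\|\le\|t-p\|$, and the identity

$$\|\alpha v+(1-\alpha)w\|^2=\alpha\|v\|^2+(1-\alpha)\|w\|^2-\alpha(1-\alpha)\|v-w\|^2. \tag{13}$$

$\square$

The next theorem is the benchmark for our lower bounds. Part (a) is the usual consequence of (4). Part (b) covers, in particular, the cases $S=I$ and $f(x^*)=0$.

**Theorem 4.** *Let $f$ be strongly monotone, and let $\{x_k\}$ be generated by Algorithm A or B.*

*(a) One has $\|x_k-x^*\|\le C(k+1)^{-1/2}$.*

*(b) The convergence is R-linear if*

$$\limsup_{\Omega\ni x\to x^*}\frac{\langle f(x^*),Sx-x\rangle}{\|x-x^*\|^2}\le0. \tag{14}$$

*Proof.* Translate so that $x^*=0$. By (7) and (8), $\|x_k\|^2+\|z_k\|^2\le CG(x_k)$.

(a) By (12), $\{x_k\}$ is bounded, and hence so is $\{f(z_k)\}$. Then (11) gives $\|x_k-t_k\|\ge c\|x_k\|^2$. Thus $\|x_{k+1}\|^2\le\|x_k\|^2-c\|x_k\|^4$, so $\|x_k\|^{-2}$ increases by at least $c$ per step while $x_k\neq0$.

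(b) Put $D=\|x-t\|+\|x-St\|$. This bounds both $\|x_+-x\|$ and $\|St-t\|$. Since $\|t\|\le\|x\|\to0$, (11) and (14) give

$$\frac{\langle f(z),x_+-x\rangle}{1-\alpha}=\langle f(z),t-x\rangle+\langle f(z)-f(0),St-t\rangle+\langle f(0),St-t\rangle\le-\sigma G(x)+L\|z\|D+o(\|x\|^2).$$

By Lemma 2 and Young's inequality, $G(x_+)\le(1-c)G(x)+C_1D^2$ for large $k$. By (12), $\|x_+\|^2\le\|x\|^2-\beta D^2$ with $\beta=a(1-b)/2$. Hence $E=\|x\|^2+(\beta/C_1)G(x)$ satisfies $E_+\le E-cG(x)$. As $E\le CG(x)$, it decays geometrically. $\square$

When $\nu:=f(x^*)\ne0$, let $B_\rho$ denote the closed ball of radius $\rho$ centered at $x^*+\rho\nu/\|\nu\|$. Any ball in $\Omega$ that contains $x^*$ has this form, by (1).

**Theorem 5.** *Let $\dim H\ge2$, let $f$ be $\mu$-strongly monotone, and let $\nu=f(x^*)\ne0$. Suppose that $B_R\subset\Omega$ for some $R>0$ and that*

$$\mu>1+\frac{5\|\nu\|}{R}. \tag{15}$$

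*Put $K=2L(L+2)(2L+3)$ and $\rho_0=\|\nu\|/(2K)$. Let $S$ be any nonexpansive mapping with $S(\Omega)\subset B_{\rho_0}$ and $B_\rho\subset F(S)$ for some $\rho>0$, for instance $S=P_{B_{\rho_0}}$.*

*Then, for every choice of the parameters of Algorithm A or B, there is an open set $U\subset\Omega$ with $x^*\in\overline U$ such that, for all $x_0\in U$,*

$$c(k+1)^{-1/2}\le\|x_k-x^*\|\le C(k+1)^{-1/2}. \tag{16}$$

*Proof.* The upper bound is Theorem 4(a). For the lower bound, let $x^*=0$ and put

$$e=\nu/\|\nu\|,\quad h(x)=\langle\nu,x\rangle,\quad g(x)=f(x)-\nu,\quad \kappa=\|\nu\|/R,\quad m=L+1 .$$

Then $h\ge0$ on $\Omega$, and

$$B_R=\{x:h(x)\ge\kappa\|x\|^2/2\},\qquad B_{\rho_0}=\{x:h(x)\ge K\|x\|^2\}.$$

Since $K>L\ge\mu>\kappa$, we have $B_{\rho_0}\subset B_R\subset\Omega$. Define

$$K'=\frac{K+2\|\nu\|/\rho+1}{\underline\eta},\qquad W=\{x:0<\|x\|<\varepsilon,\ K\|x\|^2\le h(x)\le K'\|x\|^2\}.$$

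We claim that, for small $\varepsilon$,

$$x\in W\ \Longrightarrow\ x_+\in W\ \text{ and }\ \|x_+\|^2\ge\|x\|^2-C\|x\|^4. \tag{17}$$

All $O$-terms below are uniform in $x\in W$ and in $\eta,\tau,\alpha$, and $\varepsilon$ is decreased finitely many times.

*First, we examine the unit step.* Let $y^\tau=P_\Omega(x-\tau f(x))$. Since $P_\Omega(-\tau\nu)=0$, nonexpansiveness and (5) with $w=0$ give

$$\|y^\tau\|\le m\|x\|,\qquad 0\le\tau h(y^\tau)\le\langle x-\tau g(x)-y^\tau,y^\tau\rangle\le m^2\|x\|^2. \tag{18}$$

Put $y=y^1$, $r=x-y$, and $d=r-g(x)$. Let $d_0$ be the component of $d$ orthogonal to $\nu$. We have $\|d\|=O(\|x\|)$ and $h(x),h(y)=O(\|x\|^2)$. Hence replacing $d$ by $d_0$ in an inner product with $x$, $y$, or $r$ causes an error $O(\|x\|^3)$.

By (5) and $h(y)\ge0$,

$$\langle d,w\rangle-h(w)\le\langle d,y\rangle,\qquad\forall w\in\Omega .$$

Take the point $w=d_0/\kappa+se$ of $\partial B_R$ with $s=R-(R^2-\|d_0\|^2/\kappa^2)^{1/2}$. Then $h(w)=\|d_0\|^2/(2\kappa)+O(\|x\|^4)$ and $\langle d,w\rangle=\|d_0\|^2/\kappa+O(\|x\|^3)$. Thus $\|d_0\|^2\le2\kappa\|d_0\|\|y\|+O(\|x\|^3)$, and so

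$$\|d_0\|\le2\kappa\|y\|+O(\|x\|^{3/2}). \tag{19}$$

Strong monotonicity gives $\mu\|x\|^2\le\langle g(x),x\rangle=\langle r-d,x\rangle$. With (19) and $\|y\|\le\|x\|+\|r\|$, this yields

$$(\mu-2\kappa)\|x\|\le(1+2\kappa)\|r\|+O(\|x\|^{3/2}).$$

By (15), $\|r\|\ge\|x\|$, and hence $\|y\|\le2\|r\|$. Using strong monotonicity, (19), and (15) again,

$$\langle g(y),y-x\rangle\ge\mu\|r\|^2+\langle d-r,r\rangle\ge(\mu-1-4\kappa)\|r\|^2-O(\|x\|^{5/2})\ge\kappa\|x\|^2. \tag{20}$$

*Second, we pass to the actual step* $z=(1-\eta)x+\eta y^\tau$. By (5), $y=P_\Omega(y+\tau(x-f(x)-y))$. Nonexpansiveness then gives $\|y^\tau-y\|\le(1-\tau)\|x-y\|$. Since $\eta\le\tau$, (18) gives $\|z-y\|\le2(1-\eta)(m+1)\|x\|$. Also $\|z\|\le m\|x\|$. Therefore

$$|\langle g(z),z-x\rangle-\langle g(y),y-x\rangle|\le L(2m+1)\|x\|\|z-y\|\le K(1-\eta)\|x\|^2 .$$

Put $Q=h(z)+\langle g(z),z-x\rangle$. Since $h(z)\ge(1-\eta)h(x)\ge(1-\eta)K\|x\|^2$, (20) gives the first inequality in

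$$\kappa\|x\|^2\le Q\le(1-\eta)h(x)+(K-1)\|x\|^2. \tag{21}$$

The second follows from (18), $\eta\le\tau$, and $m^2+Lm(m+1)\le K-1$, which holds because $L>1$.

*Third, we identify $t$.* The projection of $x$ onto the half-space $H_k$ is $t'=x-\lambda f(z)$, where

$$0\le\lambda=\frac{\langle f(z),x-z\rangle}{\|f(z)\|^2}=\frac{h(x)-Q}{\|f(z)\|^2}=O(\|x\|^2).$$

Since $\langle f(z),x\rangle=O(\|x\|^2)$, we obtain

$$h(t')=Q+\lambda\langle g(z),f(z)\rangle=Q+O(\|x\|^3),\qquad\|t'\|^2=\|x\|^2+O(\|x\|^4).$$

By (21), $t'\in B_R\subset\Omega$. Hence $t=t'$, and

$$\|t-x\|=O(\|x\|^2),\qquad\|t\|^2=\|x\|^2+O(\|x\|^4),\qquad h(t)\le(1-\underline\eta)h(x)+K\|x\|^2. \tag{22}$$

*Fourth, we apply $S$.* If $h(\xi)\ge0$ and $\|\xi\|\le\rho/3$, then $p=\xi+\|\xi\|^2e/\rho$ lies in $B_\rho\subset F(S)$, because $\|p\|^2\le2\|\xi\|^2\le2\rho\langle e,p\rangle$. Taking $\xi=t$ shows that $v=St-t$ satisfies $\|v\|\le2\|t\|^2/\rho$.

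Taking $\xi=2t$ gives $p\in F(S)$ with $\|p-2t\|=4\|t\|^2/\rho$. Expanding $\|St-p\|^2\le\|t-p\|^2$ yields $-2\langle v,t\rangle\le2\langle v,p-2t\rangle$. Consequently

$$\|t\|^2-\|St\|^2\le-2\langle v,t\rangle\le16\|t\|^4/\rho^2. \tag{23}$$

*Finally, we prove (17).* By (13), (22), and (23), $\|x_+\|^2\ge\|x\|^2-C\|x\|^4$. Together with (12), this gives $0<\|x_+\|<\varepsilon$. Both $x$ and $St$ lie in $B_{\rho_0}$, so $h(x_+)\ge K\|x_+\|^2$. By (22) and the definition of $K'$,

$$h(St)\le h(t)+2\|\nu\|\|x\|^2/\rho\le(K'-1)\|x\|^2 .$$

Hence $h(x_+)\le(K'-(1-b))\|x\|^2\le K'\|x_+\|^2$, and (17) holds.

For $x_0\in W$, (17) gives $\|x_{k+1}\|^{-2}\le\|x_k\|^{-2}+2C$, which is the lower bound in (16). Let $U$ be the interior of $W$. Since $\dim H\ge2$ and $K'>K$, we have $0\in\overline U$. $\square$

**Remark 6.** (i) A concrete case is the upper half-plane with $f(x)=2x+(0,1)$ and $S$ the projection onto the disc of radius $1/224$ centered at $(0,1/224)$. Here $f(\Omega)\subset\Omega$, as is formally required in [1].

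(ii) Along the sequences of Theorem 5, $\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\le C\|r(x_k)\|^4$. So the exponent in (4) cannot be lowered.

(iii) The number $1$ in (15) cannot be lowered either. If $L\le1-\delta$, then Algorithm A always accepts $\eta=1$. Put $w=r(x)+f(y)-f(x)$. From (5) and $t\in\Omega\cap H_k$ we get $\langle w,t-y\rangle\le0$, so $\langle w,x-t\rangle\ge(1-L)\|r(x)\|^2$. Thus $\|x-t\|\ge\frac{1-L}{1+L}\|r(x)\|$. For strongly monotone $f$, (7) and (12) now give linear convergence for every $S$.

**Corollary 7.** *Let $\Omega$ be finite-dimensional, and fix Algorithm A or B and its parameters. The algorithm converges R-linearly for all strongly monotone Lipschitz $f$, all nonexpansive $S$ with $\Gamma\ne\emptyset$, and all $x_0$, if and only if $\Omega$ is an affine subspace or $\dim\Omega\le1$. In all other cases, (16) occurs with $f(x)=2(x-p)$ for some $p$, and with $S$ the projection onto a ball in the affine hull of $\Omega$.*

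*Proof.* If $\Omega$ is affine, then $f(x^*)\perp x-t$. By (11),

$$c\|x-x^*\|^2\le\langle f(z)-f(x^*),x-t\rangle\le C\|x-x^*\|\|x-t\|.$$

If $\dim\Omega\le1$, then $t=z$, so $\|x-t\|\ge\underline\eta^2\|r(x)\|$. In both cases $\|x-t\|\ge c\|x-x^*\|$, and (12) gives linear convergence.

Otherwise, work in the affine hull of $\Omega$. Take an interior point $o$, a boundary point $x^*$ nearest to $o$, and $R=\|o-x^*\|$. The ball of radius $R$ about $o$ lies in $\Omega$, so a hyperplane supporting $\Omega$ at $x^*$ is orthogonal to $o-x^*$. Hence $x^*$ solves (1) for $f(x)=2(x-x^*)+(o-x^*)/6$. Since $2>1+5/6$, Theorem 5 applies. $\square$

Thus the slowdown already occurs when (1) is the problem of projecting a point onto $\Omega$. Theorem 5 uses a curved fixed point set, but curvature is not needed to destroy linear convergence. Consider $\Omega=\mathbb R^4_+$ and

$$f(x)=(x^1,\ x^2-x^1,\ x^3-x^2,\ 1+x^4),\qquad Sx=\Big(x^1,\ 0,\ \frac{x^3+x^4}2,\ \frac{x^3+x^4}2\Big), \tag{24}$$

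where superscripts denote coordinates. Problem (1) is then a linear complementarity problem with a positive definite matrix and solution $0$. The mapping $S$ is the orthogonal projection onto a plane, and $S(\Omega)\subset\Omega$.

**Theorem 8.** *Apply Algorithm A to (24), with any parameters. There is $\varepsilon>0$ such that the following hold for starting points $x_0=(u_0,0,s_0,s_0)$ with $u_0>0$, $s_0\ge0$, and $\|x_0\|\le\varepsilon$.*

*(a) For every such $x_0$, $\|x_k\|\ge\exp(-C\sqrt{k+1})$.*

*(b) If $\delta=1/6$ and $\gamma=2/3$, then also $\|x_k\|\le C\exp(-c\sqrt k)$ for every such $x_0$.*

*(c) If $\delta=1/6$ and $\gamma=1/2$, then for every sufficiently small $u_0$ there is $s_0\in[0,u_0^2]$ for which $c/(k+1)\le\|x_k\|\le C/(k+1)$.*

*Proof.* All iterates have the form $x=(u,0,s,s)$, and $\|x\|\le\varepsilon$ by (12). We take $\varepsilon\le\min\{1/8,\underline\eta/10\}$ and decrease it when necessary. Direct computation gives $y=(0,u,0,0)$, $r(x)=(u,-u,s,s)$, and

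$$q:=f(z)=\big((1-\eta)u,\ (2\eta-1)u,\ (1-\eta)s-\eta u,\ 1+(1-\eta)s\big).$$

The test (10) becomes

$$\varphi(\eta):=(2-3\eta)u^2+(1-\eta u)s+2(1-\eta)s^2\ge2\delta(u^2+s^2). \tag{25}$$

By the Karush–Kuhn–Tucker conditions, $t=P_\Omega(x-\lambda q)$, where $\lambda>0$ is any zero of

$$\psi(\lambda)=\eta\varphi(\eta)+\langle q,P_\Omega(x-\lambda q)-x\rangle$$

(compare [13]). Denote coordinates of $t$ and $q$ by subscripts. Then

$$u_+=\alpha u+(1-\alpha)t_1,\qquad s_+=\alpha s+(1-\alpha)\frac{t_3+t_4}2 .$$

Since $0\le t_1\le u$, we have $0<au\le u_+\le u$ and $s_+\ge as$.

(a) If $s\ge5u^2$, then

$$\varphi(1)-2\delta(u^2+s^2)\ge(1-u-2s)s-3u^2\ge0 .$$

So $\eta=1$, $q_1=0$, and $u_+=u$. If $s<5u^2$, then $-q_3\ge\underline\eta u/2$. Hence $t_3\ge\lambda\underline\eta u/2\ge\underline\eta(u-t_1)/2$, which gives

$$s_+\ge\underline\eta(u-u_+)/4. \tag{26}$$

Thus a large decrease of $u$ raises $s$, and $u$ is then frozen until $s$ falls below $5u^2$.

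To quantify this, put

$$\ell=\log(1/u),\qquad w=\log(1+s/u^2),\qquad\Phi=\ell^2-2w/a .$$

If $s\ge5u^2$, then $\ell_+=\ell$ and $w_+\ge w+\log a$, so $\Phi_+\le\Phi+C$.

If $s<5u^2$, put $\omega=(u-u_+)/u\in[0,1]$. Then $w\le\log6$ and $0\le\ell_+-\ell\le\omega/a$, so $\ell_+^2\le\ell^2+2\omega\ell/a+1/a^2$. By (26) and the concavity of the logarithm,

$$w_+\ge\log\Big(1+\frac{\omega\underline\eta}{4u}\Big)\ge\omega\log\Big(1+\frac{\underline\eta}{4u}\Big)\ge\omega\ell-\log\frac4{\underline\eta}.$$

Again $\Phi_+\le\Phi+C$. Therefore $\Phi_k\le\Phi_0+Ck$. Since $w_k\le2\ell_k+\log2$, it follows that $\ell_k\le C\sqrt{k+1}$.

(b) The value $4/9$ always satisfies (25), so $\eta\in\{1,2/3,4/9\}$. Call the step *long* if $\eta=4/9$, and *short* otherwise.

In a short step, $\varphi(\eta)\le2s$, so (25) gives $s\ge\|x\|^2/12$. The inequalities $\varphi(\eta)\ge u^2/3$ and $\varphi(\eta)\ge(1-u)s-u^2$ give $\varphi(\eta)\ge s/5$.

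Here $q_2>0$. For $0\le\lambda\le s/q_4$, coordinates $1,3,4$ of $x-\lambda q$ are nonnegative, so

$$\psi(\lambda)=\eta\varphi(\eta)-\lambda(q_1^2+q_3^2+q_4^2).$$

For both values of $\eta$, (25) shows that $\eta\varphi(\eta)\le sq_4$. So $\psi$ has a zero $\lambda$ in this interval, and $\lambda\ge s/15$. Therefore

$$s_+=s-(1-\alpha)\lambda(q_3+q_4)/2\le\Big(1-\frac{1-b}{60}\Big)s. \tag{27}$$

In a long step, the value $2/3$ was rejected, so $s<u^2/(3-2u)\le2u^2/5$. Since $|q_i|\le u$ for $i\le3$,

$$\psi(\lambda)\ge\tfrac49\varphi(\tfrac49)-sq_4-3\lambda u^2\ge\big(\tfrac2{27}-3\lambda-O(u)\big)u^2 .$$

Hence $\lambda>1/50$, and

$$u_+\le\Big(1-\frac{1-b}{90}\Big)u. \tag{28}$$

Write $\|x_N\|=\exp(-M)$. Then $\|x_k\|\ge\exp(-M)$ for $k\le N$. At a long step $u_k\ge\|x_k\|/2$, so by (28) there are at most $C(M+1)$ long steps before $N$. At a short step $s_k\ge\exp(-2M)/12$, so by (27) each run of consecutive short steps has length at most $C(M+1)$. Thus $N\le C(M+1)^2$, which proves (b).

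(c) Let $\mathcal D=\{(u,s):0<u\le u_0,\ 0\le s\le u^2\}$. On $\mathcal D$, (25) rejects $1$ and accepts $1/2$. For $u^2\le\lambda\le2$ we have

$$P_\Omega(x-\lambda q)=\Big(u-\frac{\lambda u}2,\ 0,\ s+\frac{\lambda(u-s)}2,\ 0\Big),\qquad 4\psi(\lambda)=u^2-(2+u)s-\lambda\big(u^2+(u-s)^2\big).$$

Define on $\mathcal D$ the continuous function

$$\Lambda(u,s)=\frac{u^2-(2+u)s}{u\,(u^2+(u-s)^2)},\qquad\text{so that}\qquad u\Lambda=\frac12-\frac s{u^2}+O(u). \tag{29}$$

Suppose that $1/2\le\Lambda\le2$. Then $\lambda=u\Lambda$ is a zero of $\psi$, and

$$u_+=u-\frac{1-\alpha}2\Lambda u^2,\qquad s_+=\frac{1+\alpha}2s+\frac{1-\alpha}4\Lambda u(u-s). \tag{30}$$

By (29), $s/u^2=1/2+O(u)$. Hence

$$\frac{s_+}{u_+^2}=\frac12+\frac{(1-\alpha)(\Lambda-1)}4+O(u).$$

For small $u_0$, it follows that $(u_+,s_+)\in\mathcal D$ and $u_+\Lambda_+=(1-\alpha)(1-\Lambda)/4+O(u)$. In particular,

$$\Lambda=\tfrac12\ \Longrightarrow\ \Lambda_+>2,\qquad\Lambda=2\ \Longrightarrow\ \Lambda_+<\tfrac12. \tag{31}$$

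We finish by a shooting argument. A continuous function on a compact interval whose range contains $[1/2,2]$ maps some compact subinterval onto $[1/2,2]$. Since $\Lambda(u_0,0)>2$ and $\Lambda(u_0,u_0^2)<0$, this applies to $\Lambda(u_0,\cdot)$.

By (30), (31), and induction, we obtain compact intervals $[0,u_0^2]\supset I_0\supset I_1\supset\cdots$ such that $s_0\mapsto(u_k,s_k)\in\mathcal D$ is continuous on $I_k$ and $s_0\mapsto\Lambda(u_k,s_k)$ maps $I_k$ onto $[1/2,2]$. For $s_0\in\bigcap_kI_k$, (30) holds at every step. Thus $c\le1/u_{k+1}-1/u_k\le C$ and $s_k\le u_k^2$, which proves (c). $\square$

## 4. Further Study

The slow examples share one feature: $S$ undoes part of the descent in height achieved by the projection onto $\Omega\cap H_k$. This cannot happen if $x_{k+1}$ itself lies in $H_k$. We therefore apply $S$ before that projection, but keep the half-space constructed at $x_k$.

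**Algorithm C.** *Steps 0 and 1* are those of Algorithm A or B.

*Step 2.* Set $w_k=\alpha_kx_k+(1-\alpha_k)Sx_k$ and $x_{k+1}=P_{\Omega\cap H_k}(w_k)$, and return to Step 1.

An iteration still uses one line search, two projections, and one evaluation of $S$. Strong monotonicity is not assumed in the next theorem.

**Theorem 9.** *Let $f$ be monotone and Lipschitz continuous, let $S$ be nonexpansive, and let $\Gamma\ne\emptyset$. Then the sequence generated by Algorithm C converges weakly to a point of $\Gamma$, and*

$$\sum_{k=0}^\infty\big(\|r(x_k)\|^2+\|x_k-Sx_k\|^2\big)<\infty. \tag{32}$$

*The convergence is strong and R-linear if, on each bounded subset of $\Omega$, there is a constant $C$ with*

$$\operatorname{dist}(x,\Gamma)\le C\big(\|r(x)\|+\|x-Sx\|\big). \tag{33}$$

*In particular, this holds for every $S$ with $\Gamma\neq\emptyset$ when $f$ is strongly monotone.*

*Proof.* Let $d_k=x_{k+1}-x_k$ and $p\in\Gamma$. By (5) and (13),

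$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\alpha_k(1-\alpha_k)\|x_k-Sx_k\|^2-\|x_{k+1}-w_k\|^2 .$$

Since $\|d_k\|\le\|x_{k+1}-w_k\|+\|x_k-Sx_k\|$, we obtain, with $\beta=a(1-b)/3$,

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-\beta\big(\|d_k\|^2+\|x_k-Sx_k\|^2\big). \tag{34}$$

As $x_{k+1}\in H_k$, (11) gives $\langle f(z_k),d_k\rangle\le-\sigma G(x_k)$. Lemma 2, (8), and Young's inequality now yield

$$G(x_{k+1})\le(1-\sigma/2)G(x_k)+C_1\|d_k\|^2,\qquad C_1=(2L+1)^2/\sigma+(L+2)^2. \tag{35}$$

Put $E_k=\operatorname{dist}(x_k,\Gamma)^2+(\beta/C_1)G(x_k)$. Combining (35) with (34) for $p=P_\Gamma(x_k)$, we get

$$E_{k+1}\le E_k-\beta\|x_k-Sx_k\|^2-\frac{\beta\sigma}{2C_1}G(x_k). \tag{36}$$

Summation and (8) prove (32).

By (34), $\{x_k\}$ is bounded. For $v\in\Omega$, monotonicity and (5) give

$$\langle f(v),v-x_k\rangle\ge\langle f(x_k),v-x_k\rangle\ge-C\|r(x_k)\|.$$

So each weak cluster point lies in $\Omega^*$ by Minty's lemma, and in $F(S)$ by the demiclosedness of $I-S$. A Fejér monotone sequence whose weak cluster points all lie in its target set converges weakly to a point of that set [14]. This proves weak convergence.

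Under (33), $E_k\le C(G(x_k)+\|x_k-Sx_k\|^2)$, so (36) shows that $E_k$ decays geometrically. By (34), $\|x_j-x_k\|\le2\operatorname{dist}(x_k,\Gamma)\le2\sqrt{E_k}$ for $j\ge k$. This gives strong R-linear convergence. Finally, (7) implies (33) when $f$ is strongly monotone. $\square$

## 5. Conclusions

For strongly monotone Lipschitz problems, a nonexpansive mapping that fixes the solution can turn the linear convergence of the Solodov–Svaiter step into convergence of exact order $k^{-1/2}$. The fourth power in the estimate of Wang, Li, and Kou is therefore sharp for their algorithms. Linear convergence survives under condition (14), and Algorithm C attains it for every such mapping with the same operations per iteration. For polyhedral $\Omega$ and affine $f$ and $S$, we have shown that the rate $1/k$ occurs. Whether it is the worst rate in that class is not decided here.
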